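\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Selfish Key Agreement over a Weak Gaussian Interference Channel with Noiseless Feedback: Approximate Nash Region \& Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two base stations (BSs) each seek a secret key with their own user. The downlink is a Gaussian interference channel, the uplink is one round of public feedback, and each user eavesdrops on the other cell. Salimi, Jorswieck, Skoglund and Papadimitratos found inefficient Nash equilibria in this setting when the pairs choose among a few Gaussian schemes. We study the game in which each pair may use any code, including a code selected at random and later disclosed to the eavesdropper. For cross gains with $|\alpha_1|,|\alpha_2|\le1$ and $\alpha_1\alpha_2\ne1$, we determine the key rates of the $\eta$-Nash equilibria to within a constant gap, where $\eta$ is a sufficiently large constant. The constants do not depend on the powers, and are universal when $\alpha_1\alpha_2\le1/2$. The region is an explicit polygon. Some of its facets have no counterpart in the game without secrecy: they arise because the randomness that forms one key also hides the other. The best of these equilibria attains the secret key sum capacity up to a constant, with no shared randomness, while the worst can have bounded rates as the powers grow. With three cells, efficiency can be impossible. We give a network in which every equilibrium loses at least half of the sum capacity at high SNR.
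\end{abstract}

\section{Introduction}
A noisy channel and a public discussion allow two terminals to create a secret key \cite{maurer,ac}. Salimi et al.\ \cite{salimi} considered two neighboring cells that do this at the same time, with each user curious about the other's key. They gave an achievable region and then asked what happens when the two BS-user pairs are selfish. In their game a pair chooses a forward scheme, a backward scheme, or a split of its power between the two. The equilibria they found were inefficient, and they concluded that a coordination mechanism is needed.

This leaves open whether the loss is caused by selfishness or by the short list of schemes. To decide, one must allow all codes, both in equilibrium and in deviations.

Berry and Tse \cite{bt} formulated such a game for ordinary messages and showed that its Nash region is, to within one bit, the capacity region intersected with a box. Output feedback was added in \cite{perlaza,quintero}, where the Gaussian results concern $\eta$-equilibria with a constant $\eta$. These works impose no secrecy. For confidential messages, Yates, Tse and Li \cite{yates} studied transmitters that deviate in order to overhear on a deterministic channel, and games with Gaussian signaling appear in \cite{fakoorian}. The closest work we know is that of Xie and Ulukus \cite{xie}, who found the equilibria of a secrecy game on the one-sided binary deterministic channel without feedback. We know of no earlier description of the equilibria of key agreement over all codes.

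Secrecy and feedback change the incentives. A neighbor's signal is harmful at one's own user but useful at the eavesdropper, where it provides cover. A public message may help the neighbor, but it uses up the sender's key, and a user who withholds it cannot be punished because the protocol is over. Our contributions are:
\begin{enumerate}
\item the $\eta$-Nash region of the two-cell game to within a constant gap, for all powers, all weak cross gains with $\alpha_1\alpha_2\neq1$, and a sufficiently large constant $\eta$, when each pair may randomize its code (Theorem 1);
\item under the same channel assumptions, an $\eta$-equilibrium within a constant of the secret key sum capacity that uses exactly the protocol of \cite{salimi} (Theorem 2);
\item a three-cell network in which every equilibrium loses at least half of the sum capacity at high SNR (Theorem 3).
\end{enumerate}
We do not evaluate the constants, so these results are informative at high SNR. Our converses hold for every $\eta\ge0$, but we do not construct equilibria with $\eta\to0$.

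Section II defines the game and Section III states the main result. Section IV treats the symmetric channel, Section V discusses efficiency, and Section VI concludes. All proofs are in the appendices.

\section{Secret Key Agreement Setup}
Throughout, $\{i,j\}=\{1,2\}$ and logarithms are binary. The downlink is
\begin{equation}
Y_1=X_1+\alpha_1X_2+N_1,\qquad Y_2=\alpha_2X_1+X_2+N_2,
\end{equation}
with independent standard Gaussian noises and expected average powers at most $P_1,P_2$. As in \cite{salimi}, $|\alpha_1|,|\alpha_2|\le1$. We exclude $\alpha_1\alpha_2=1$, where the outputs agree up to sign and noise, and put
\[
\Delta=1+\log^+\frac1{1-\alpha_1\alpha_2}.
\]
A \emph{strategy} of pair $i$ with block length $n$ specifies the following steps. The two pairs use independent randomness.

\emph{Step 0) Seed:} BS$i$ and User $i$ share a finite random variable $\Omega_i$.

\emph{Step 1) Forward direction:} BS$i$ sends $X_i^n$, a stochastic function of $\Omega_i$.

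\emph{Step 2) Backward direction:} User $i$ generates a key $K_i\in\mathcal K_i$ and a public message $F_i$ as a stochastic function of $(Y_i^n,\Omega_i)$. BS$i$ forms an estimate $\hat K_i$ from $(X_i^n,\Omega_i,F_1,F_2)$.

The rate is $R_i=\frac1n\log|\mathcal K_i|$. Write $F=(F_1,F_2)$ and $\Omega=(\Omega_1,\Omega_2)$, and let $V_j=(Y_j^n,K_j,F,\Omega)$ be the view of User $j$.

\begin{defi}
The key of pair $i$ is \emph{$\varepsilon$-good} if $\Pr\{K_i\ne\hat K_i\}\le\varepsilon$ and $\frac1nH(K_i|V_j)\ge R_i-\varepsilon$. The payoff of pair $i$ is $R_i$ if its key is $\varepsilon$-good, and zero otherwise.
\end{defi}

\begin{rem}
The seed is the common randomness of \cite{bt,perlaza}. It lets a pair mix over codes. It cannot serve as a key, because $V_j$ contains both seeds. With constant seeds, the protocol is that of \cite{salimi}.
\end{rem}

\begin{defi}
Two strategies of length $n$ form an \emph{$(\varepsilon,\eta)$-equilibrium} if both keys are $\varepsilon$-good and neither pair can raise its payoff by more than $\eta$. A deviating pair may use any strategy of any length $mn$, played against $m$ independent copies of the other strategy. The \emph{Nash region} $\cN_\eta$ consists of the limits of the rate pairs of $(\varepsilon,\eta)$-equilibria as $\varepsilon\to0$. The \emph{sum capacity} $C_\Sigma$ is the supremum of the limiting sum rates when the keys are only required to be $\varepsilon$-good.
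\end{defi}

\section{Main Result}
Let $\gamma_1=\alpha_2$ and $\gamma_2=\alpha_1$, so that BS$i$ reaches the other cell with gain $\gamma_i$. We measure the links in binary digits:
\[
\bar a_i=\lfloor\log^+\!\sqrt{P_i}\rfloor,\quad \bar c_i=\lfloor\log^+(|\gamma_i|\sqrt{P_i})\rfloor,\quad c_i=\min(\bar c_i,\bar a_j),\quad a_i=\bar a_i-(\bar c_i-c_i).
\]
The passage to $(a_i,c_i)$ discards digits that both users receive in the clear. It affects at most one pair, and it gives $\max(c_1,c_2)\le\min(a_1,a_2)$. Define
\[
A_i=a_i-c_j,\quad t_i=\min(c_i,A_i),\quad L_i=A_i-t_i,\quad U_j=a_j-t_i,\quad \beta_i=c_i-t_i=[c_1+c_2-a_i]^+.
\]
Define also the integer intervals $\cW_i=[\beta_i,c_i)$ and $\cB_i=[a_j-c_j,a_j-\beta_i)$, and put $\nu_i=|\cW_i\cap\cB_i|$.

User $i$ receives the top $A_i$ digits of its own signal free of interference. The top $t_i$ of them also reach User $j$, at the heights $\cW_i$. The other $L_i$ are safe whatever the neighbor does.

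Let $\cP$ be the set of pairs $(R_1,R_2)$ that satisfy, for both choices of $(i,j)$,
\begin{gather}
R_j\le a_j,\qquad R_1+R_2\le\min\{A_j+a_i,\;U_1+U_2\},\qquad R_i+2R_j\le A_i+a_j+U_j,\label{eq:C}\\
R_i\ge L_i,\qquad R_j\le U_j+\min\Big\{c_j-\beta_i,\;\beta_j,\;\frac{t_i}2,\;R_i-L_i,\;\frac{R_i-L_i+\nu_i}2\Big\}.\label{eq:N}
\end{gather}

\begin{theorem}
There is a universal constant $\kappa$ such that the following holds for all $P_1,P_2$ and all $|\alpha_1|,|\alpha_2|\le1$ with $\alpha_1\alpha_2\ne1$.
\begin{enumerate}
\item[(a)] For every $\eta\ge0$, each point of $\cN_\eta$ is within distance $\kappa(1+\eta)$ of $\cP$.
\item[(b)] For every $\eta\ge\kappa\Delta$, each point of $\cP$ is within distance $\kappa\Delta$ of $\cN_\eta$.
\end{enumerate}
\end{theorem}

The converse follows one quantity: the entropy that BS$j$ places at the heights $\cW_i$ beyond its seed. This entropy covers the top digits of BS$i$, so pair $i$ can always turn it into key. Pair $j$ can deny the cover only by giving up entropy that its own key may need. Thus a large $R_j$ forces a large $R_i$, which is the meaning of the last two terms in \eqref{eq:N}.

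The equilibria use three devices. First, each user publishes a bin index of the upper digits of its output. Its own BS needs this index for reconciliation, and the other BS learns about its interference from it. The help therefore costs the sender nothing extra. This is a source coding form of Han--Kobayashi splitting \cite{hk}, with each user acting as a helper in the sense of \cite{cn}. Second, digits drawn from the seed jam the neighbor, as in \cite{bt}. Here they do so without providing cover. Third, when one BS must leave some digits empty, the neighboring user checks this at secret times and helps only if the check succeeds. This resembles a review strategy \cite{radner}, carried out within one block. The proof is in Appendices I--III.

\begin{rem}
The nonnegative solutions of \eqref{eq:C} form the capacity region of the linear deterministic interference channel with neither secrecy nor feedback \cite{bresler}. The Nash region of \cite{bt} is its intersection with the box $A_i\le R_i\le U_i$. The polygon $\cP$ contains that region, and can extend both below $A_i$ and above $U_i$. Because of its facets of positive slope, it is in general not the intersection of \eqref{eq:C} with any box.
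\end{rem}

\section{The Symmetric Gaussian Channel}
Let $P_1=P_2=P\to\infty$ and $\alpha_1=\alpha_2=P^{(\rho-1)/2}$ with $0<\rho<1$. Measure rates in units of $\frac12\log P$. Then $\Delta$ is bounded, $a_i\to1$ and $c_i\to\rho$, so Theorem 1 is exact on this scale. The equilibrium sum rates fill the interval
\[
\big[\,2[1-2\rho]^+,\ \min\{2-\rho,\ 2\max(\rho,1-\rho)\}\,\big].
\]
By the formulas in \cite[Cor.~1]{salimi}, the equilibria reported in \cite[Prop.~1]{salimi} have sum rate at most $1-\rho+[1-2\rho]^+$. This is strictly below the upper end for every $\rho$. At $\rho=2/3$ the two values are $1/3$ and $4/3$.

For $\rho=2/3$, in units of $\frac16\log P$, the limit of $\cP$ is an octagon. Its vertices are $(0,0)$, $(0,2)$, $(\frac12,\frac52)$, $(1,\frac52)$, $(2,2)$ and their mirror images. The Nash region for ordinary messages on the same channel is the square $[1,2]^2$.

\section{Game Analysis and Efficiency}
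The least point of $\cP$ is $(L_1,L_2)$. For fixed nonzero gains and $P_1=P_2\to\infty$ it stays bounded, so bad equilibria do exist. However, there is always a good one as well.

\begin{theorem}
Under the assumptions of Theorem 1, and with $\kappa$ a large enough universal constant, $\cN_{\kappa\Delta}$ contains a point with $R_1+R_2\ge C_\Sigma-\kappa\Delta$. This point is attained by strategies without seeds.
\end{theorem}

Two cells must therefore select an equilibrium, but up to a constant they need nobody to enforce it. With three cells this is false. Consider
\begin{equation}\label{eq:three}
Y_0=X_0+N_0,\qquad Y_k=X_k+X_0+N_k\quad(k=1,2),
\end{equation}
with power $P$ at each BS. Each key must be $\varepsilon$-good against each of the other two users, whose views contain all public messages and seeds. The other definitions are unchanged.

\begin{theorem}
In the network \eqref{eq:three}, $C_\Sigma\ge\log(1+P)$. For every $\eta\ge0$, each point of $\cN_\eta$ satisfies
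\[
R_0+R_1+R_2\le\tfrac12\log(1+P)+\eta+\kappa,
\]
where $\kappa$ is a universal constant.
\end{theorem}

Theorems 2 and 3 are proved in Appendices IV and V.

\section{Conclusion}
For weak, nonsingular Gaussian interference, we described the approximate equilibria of two-cell key agreement over all codes. Up to a constant, the inefficiency observed in \cite{salimi} can be avoided without enforcement. With three cells it can be unavoidable. Exact equilibria, a gap that stays bounded as $\alpha_1\alpha_2\to1$, and the full region without seeds remain open.

\section*{Appendix I: Notation and Tools}
From now on, entropies and mutual informations of blocks are divided by the block length, and time superscripts are dropped. The notation $O(\cdot)$ hides universal constants. We write $x\lesssim y$ for $x\le y+O(1)$, and $x\approx y$ if this holds in both directions. We write $B\prec Z$ for $H(B|Z)\lesssim0$.

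For real $x$, let $x^{[k]}=\lfloor x/2^k\rfloor$. The digit of $x$ at height $k$ is $x^{[k]}\bmod2$, and $x^{\mathcal J}$ lists the digits at the heights in $\mathcal J$. These operations act on sequences letter by letter.

We use three elementary facts, mostly without comment. The first two follow from the Gaussian maximum entropy bound and Jensen's inequality.
\begin{itemize}
\item If an integer sequence $B$ can be estimated from $Z$ with time-averaged mean square error $O(1)$, then $B\prec Z$.
\item Let $Q$ be a function of the inputs and seeds. If the noiseless part of $Y_i$ can be estimated from $Q$ with time-averaged mean square error $O(4^k)$, $k\ge0$, then $I(X_1,X_2;Y_i|Q)\lesssim k$.
\item (Carries) Let $x,y$ be integers and let $\mathcal J$ be a union of at most three intervals. Any two of $x^{\mathcal J}$, $y^{\mathcal J}$, $(x+y)^{\mathcal J}$, together with three carry bits, determine the third.
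\end{itemize}
We also use two standard results on finite-valued i.i.d.\ sources with arbitrary side information $Z$ \cite{egk,bennett}.
\begin{itemize}
\item (Slepian--Wolf) Bin several sources independently at random. Suppose that for each nonempty subset of them, the sum of the rates exceeds the entropy of the subset given the other sources and $Z$. Then all sources are recovered from the indices and $Z$ with vanishing error probability.
\item (Privacy amplification) Let $M$ be any message of rate at most $r$. An independent random binning $K$ of a source $B$ at a rate $R<H(B|Z)-r$ satisfies $H(K|Z,M)\ge R-o(1)$ on average over the binning.
\end{itemize}
Together they show that a user who holds $B$ can share a key of any rate below $H(B|Z)-H(B|X)$ with a BS that holds $X$, against an eavesdropper who holds $Z$. We call this the \emph{backward scheme}.

Since $a_i-c_i=\bar a_i-\bar c_i$, we have
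\begin{equation}\label{eq:gain}
|\gamma_i|2^{a_i-c_i}\le2,\qquad\text{and}\qquad|\gamma_i|2^{a_i-c_i}\ge\tfrac12\ \text{ if }\bar c_i>0.
\end{equation}

\begin{lem}\label{lem:dig}
For all inputs that meet the power constraints, $X_i^{[a_i]}\prec Y_1$ and $X_i^{[a_i]}\prec Y_2$. For $0\le k\le c_i$,
\[
X_j^{[k]}\prec(Y_j,X_i^{[k+a_i-c_i]})\qquad\text{and}\qquad X_i^{[k+a_i-c_i]}\prec(Y_j,X_j^{[k]}).
\]
In particular, $X_j^{[c_i]}\prec Y_j$.
\end{lem}
\begin{IEEEproof}
If $a_i=\bar a_i$, then $X_i^{[a_i]}$ has bounded mean square. Otherwise $\bar c_i>\bar a_j=c_i$, so $X_j$ has mean square $O(4^{c_i})$. By \eqref{eq:gain}, both $Y_i$ and $Y_j/\gamma_i$ then estimate $X_i$ with mean square error $O(4^{a_i})$. This proves the first claim.

The displayed relations follow from $Y_j=X_j+\gamma_iX_i+N_j$ and \eqref{eq:gain}. The exception is the second relation when $c_i=0$, which follows from the first claim. For the last statement take $k=c_i$.
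\end{IEEEproof}

\section*{Appendix II: Proof of Theorem 1(a)}
Fix two strategies with $\varepsilon$-good keys, where $\varepsilon\le1$ and $\varepsilon R_i\le1$. Define the missing cover $q_i\in[0,t_i]$ by
\[
t_i-q_i=H(X_j^{[\beta_i]}\,|\,X_j^{[c_i]},\Omega_j).
\]
We show that missing cover lowers the outer bound, and that existing cover can be claimed by a deviation.

\begin{lem}\label{lem:outer}
For both choices of $(i,j)$,
\begin{align}
R_j&\lesssim a_j-q_i,\label{o1}\\
R_1+R_2&\lesssim\min\{A_j+a_i,\ U_1+U_2\}-q_i,\label{o2}\\
R_i+2R_j&\lesssim A_i+a_j+U_j-q_i-[q_i-\nu_i]^+.\label{o3}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $G=(F,\Omega,X_1^{[a_1]},X_2^{[a_2]})$ and $Z_j=(Y_j,K_j,G)$. Secrecy and Lemma \ref{lem:dig} give $R_i\lesssim H(K_i|Z_j)$. Moreover $K_i\prec(X_i^{[0]},G)$, because
\begin{align}
H(K_i|X_i^{[0]},F,\Omega)&\le H(K_i|X_i,F,\Omega)+I(K_i,F;X_i|X_i^{[0]},\Omega)\nonumber\\
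&\lesssim I(Y_1,Y_2;X_i|X_i^{[0]},X_j,\Omega)\lesssim0.\label{eq:fine}
\end{align}
The second step uses Fano's inequality, data processing, and the independence of the inputs given $\Omega$.

Let $S_i=X_i^{[a_i-c_i]}$ and put
\[
x_i(k)=H(X_i^{[k]}|G),\quad p_i=x_i(0)-x_i(a_i-c_i),\quad w_i=H(S_i|Z_j),\quad y_i=H(S_i|Z_i).
\]
Lemma \ref{lem:dig} with $k=0$ gives $w_j\approx H(X_i^{[0]}|Z_i)$. Since $Z_i$ contains $K_i$,
\begin{align}
R_i&\lesssim I(X_i^{[0]};Z_i|G)\approx x_i(0)-w_j,\label{ka}\\
R_i&\lesssim H(X_i^{[0]}|Z_j)\le w_i+p_i,\label{kb}\\
R_i&\lesssim w_i+H(K_i|S_i,G)\lesssim w_i+I(X_i^{[0]};Z_i|S_i,G)\approx w_i-w_j+p_i+y_i.\label{kc}
\end{align}
We need two bounds on $y_i$:
\begin{equation}\label{eq:y}
p_i+y_i\lesssim x_i(0)-x_i(a_i-t_i),\qquad y_i\lesssim x_j(a_j-\beta_i).
\end{equation}
The first holds because $a_i-t_i\ge c_j$, so that $X_i^{[a_i-t_i]}\prec Y_i$. If $\beta_i=0$, this also gives $y_i\lesssim0$. If $\beta_i>0$, the second bound follows from Lemma \ref{lem:dig} at User $i$ with $k=a_i-c_i$.

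Now take $i=1$. We have $x_l(a_l)=0$ for $l=1,2$, and each increment $x_l(k)-x_l(k+1)$ lies in $[0,1]$. Since $G$ contains $\Omega_2$, the increments of $x_2$ over $\cW_1$ sum to at most $t_1-q_1$. Hence $x_2(0)\le a_2-q_1$, and \eqref{ka} gives \eqref{o1}.

Adding \eqref{ka} for pair 2 and \eqref{kb} for pair 1 gives $R_1+R_2\lesssim a_2-q_1+a_1-c_1$. Adding \eqref{kc} for both pairs, and using \eqref{eq:y} and $\cW_1\subseteq[0,a_2-t_2)$, gives $R_1+R_2\lesssim(a_1-t_1)+(a_2-t_2)-q_1$. These are the two parts of \eqref{o2}.

Finally, add \eqref{ka} and \eqref{kb} for pair 2 and \eqref{kc} for pair 1:
\[
R_1+2R_2\lesssim a_1-c_1+2x_2(0)-\big[x_2(a_2-c_2)-x_2(a_2-\beta_1)\big].
\]
On the right, the increments of $x_2$ have weight one in $\cB_1$ and weight two elsewhere. If all of them equal one, the value is $A_1+a_2+U_2$. They fall short by at least $q_1$ in $\cW_1$, and at most $\nu_1$ of that shortfall lies in $\cB_1$. This proves \eqref{o3}.
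\end{IEEEproof}

\begin{lem}\label{lem:dev}
At an $(\varepsilon,\eta)$-equilibrium, $A_i-q_i\lesssim R_i+\eta$.
\end{lem}
\begin{IEEEproof}
Take $i=1$. We may assume $A_1>0$, so that $c_2=\bar c_2$. Let BS1 deviate to i.i.d.\ inputs uniform on $\{0,\dots,2^{a_1}-1\}$. Put $Q=X_1^{[c_2]}$ and $B=Y_1^{[c_2]}\bmod2^{A_1}$. Then $B\prec Q$ and $Q\prec B$.

The blocks of the opponent are i.i.d., and $(K_2,F_2)$ is generated from $(Y_2,\Omega_2)$. The backward scheme, with whole blocks as letters, therefore attains a rate within $O(1)$ of $H(Q|Y_2,\Omega_2)=A_1-I(Q;Y_2|\Omega_2)$. Write
\[
I(Q;Y_2|\Omega_2)=I(X_1,X_2;Y_2|\Omega_2)-I(X_1,X_2;Y_2|Q,\Omega_2).
\]
The first term is at most $H(X_2^{[c_1]}|\Omega_2)+c_1+O(1)$. The second is at least
\[
I(X_2^{[\beta_1]};Y_2|Q,\Omega_2)+I(X_1;Y_2|Q,X_2,\Omega_2)\ge H(X_2^{[\beta_1]}|\Omega_2)+\beta_1-O(1).
\]
Indeed, $Q$ determines $\alpha_2X_1$ to within $O(2^{\beta_1})$. Also $S_1\prec(Y_2,X_2)$, and $S_1$ has $\beta_1$ uniform digits outside $Q$. Subtracting gives $I(Q;Y_2|\Omega_2)\lesssim q_1$.
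\end{IEEEproof}

Substitute Lemma \ref{lem:dev} into \eqref{o2} and \eqref{o3}. Up to $O(1+\eta)$, this gives
\[
R_j-U_j\le\min\{c_j-\beta_i,\beta_j\},\qquad 2(R_j-U_j)\le t_i-[q_i-\nu_i]^+.
\]
Also \eqref{o1} reads $R_j-U_j\lesssim t_i-q_i$, and Lemma \ref{lem:dev} reads $0\le t_i-q_i\lesssim R_i-L_i+\eta$. Together these give \eqref{eq:N} up to $O(1+\eta)$. Lemma \ref{lem:outer} gives \eqref{eq:C} up to $O(1)$.

The polygon $\cP$ contains $(L_1,L_2)$, and its coefficient matrix does not depend on the channel. By Hoffman's theorem \cite{hoffman}, the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant that depends only on that matrix. This proves part (a).

\section*{Appendix III: Proof of Theorem 1(b)}
Call a message \emph{sealed} if it has fixed length and is one-time padded with otherwise unused seed bits. Other messages are \emph{open}. A sealed message is useless to the other BS, but it counts as leaked when secrecy is evaluated.

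\begin{lem}\label{lem:br}
Let $F_j$ consist of an open part $F_j^\circ$ and a sealed part. If any strategy of pair $i$ yields an $\varepsilon$-good key of rate $R'$, then for every discrete function $Q$ of $X_i$,
\[
(1-\varepsilon)R'\lesssim H(Q|Y_j,\Omega_j,X_i^{[a_i]})+I(X_i;Y_i|Q)+H(F_j^\circ).
\]
\end{lem}
\begin{IEEEproof}
Secrecy gives $R'-\varepsilon\le H(Q|Y_j,\Omega_j)+H(K_i|Q,F,\Omega_i)$. By Lemma \ref{lem:dig}, conditioning the first term on $X_i^{[a_i]}$ changes it by $O(1)$. By Fano's inequality, the second term is at most $1+\varepsilon R'+I(K_i,F;X_i|Q,\Omega_i)$. The sealed part of $F_j$ is independent of the other variables in this expression, and $(K_i,F_i)$ is generated from $(Y_i,\Omega_i)$. Hence
\[
I(K_i,F;X_i|Q,\Omega_i)\le I(Y_i,F_j^\circ;X_i|Q,\Omega_i)\le I(X_i;Y_i|Q)+H(F_j^\circ),
\]
where the last step uses the Markov chain $\Omega_i-X_i-Y_i$.
\end{IEEEproof}
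The bounds obtained below do not depend on the deviation, so the factor $1-\varepsilon$ costs only $O(1)$ once $\varepsilon$ is small.

\emph{1) Vertices of $\cP$:} Suppose that $R\in\cP$ has $R_1<U_1$ and $R_2<U_2$. Then only the constraints $R_i\ge L_i$ and $R_1+R_2\le A_j+a_i$ can be tight. A sum constraint cannot be tight together with $R_i=L_i$, because $A_i+U_j\le\min\{A_1+a_2,A_2+a_1\}$. So the only such vertex is $(L_1,L_2)$. By symmetry, it remains to treat the points with $R_2\ge U_2$, the point $(L_1,L_2)$, and time sharing.

\emph{2) Parameters for $R_2\ge U_2$:} Put
\[
g=R_2-U_2,\qquad q=[A_1-R_1]^+,\qquad u=t_1-g-q,\qquad k=g+[R_1-A_1]^+.
\]
Then $u\ge0$ and $k\le\min\{c_2-\beta_1,\ \beta_2,\ u+\min(q,\nu_1)\}$. These inequalities are \eqref{eq:N} when $R_1\le A_1$, and they follow from \eqref{eq:C} when $R_1>A_1$.

Let $h=\min(k,q,\nu_1)$ and $f=k-h$. Round $u,q,h,f$ down and reset $g=t_1-u-q$. The resulting nonnegative integers satisfy
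\begin{equation}\label{eq:par}
f\le u,\qquad h\le\min(q,\nu_1),\qquad g-4\le f+h\le\min(c_2-\beta_1,\beta_2),
\end{equation}
and the target rates are $R_1\approx L_1+u+f+h$ and $R_2\approx U_2+g$.

The interval $\cW_1\cap[a_2-c_2,\infty)$ has $\min(t_1,\beta_2)\ge f+h$ elements. Let $\cH'$ be its lowest $h$ elements and $\cI'$ its highest $f$ elements. Then $\cH'\subseteq\cB_1$. Extend these sets to a partition $\cW_1=\cI\cup\cH\cup\cO$ with $\cI'\subseteq\cI$ and $\cH'\subseteq\cH$. The parts have sizes $u,q,g$, and each is a union of at most three intervals.

\emph{3) Forward direction:} Let $W_i$ be i.i.d.\ over time with $a_i$ independent uniform digits, except that $W_1$ has zeros at the heights $\cO+a_1-c_1$. The BSs send $X_1=\theta W_1$ and $X_2=W_2/2$. Here $\theta=2^{c_1-a_1-1}/\alpha_2$ if $c_1>0$, and $\theta=1/2$ otherwise. By \eqref{eq:gain}, $\frac14\le|\theta|\le1$, so the power constraints hold. The digits $D=W_2^{\cH}$ are part of the seed $\Omega_2$.

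From here on, $S_i=W_i^{[a_i-c_i]}$. Define
\[
\bar Y_1=\lfloor Y_1/\theta\rfloor\bmod2^{a_1},\quad \bar Y_2=\lfloor2Y_2\rfloor\bmod2^{a_2},\quad T_i=\bar Y_i^{[a_i-c_i]},\quad J=\lfloor2Y_2\rfloor-W_2=\lfloor2\alpha_2X_1+2N_2\rfloor.
\]
With these inputs, $\lfloor Y_i\rfloor\prec\bar Y_i$, and the choice of $\theta$ makes $J-S_1$ bounded in mean square. By the fact on carries, $J^{\cO}$ has a law $\pi$ of entropy $O(1)$. Likewise, $\bar Y_2^{\cH}\prec(S_1^{\cH},D)$ and $S_1^{\cH}\prec(\bar Y_2^{\cH},D)$.

\emph{4) Backward direction:} Put $f_1=\beta_1$, $e_1=c_2-\beta_1-f-h$, $f_2=f$ and $e_2=u-f$. User $i$ sends an open bin index $M_i$ of $T_i$ at rate $f_i+\kappa_0$, and a sealed bin index $M_i'$ of $\bar Y_i$ at rate $e_i+\kappa_0$. Here $\kappa_0$ is a large universal constant. User 2 also sends $W_2^{\cH'}$ openly and $\bar Y_2^{\cH}$ sealed.

If $g>0$, the open messages of User 2 are subject to a test. The seed $\Omega_2$ contains $\lceil\sqrt n\rceil$ independent uniform times and the values of $W_2$ at those times, so User 2 can compute $J$ there. The test passes if the empirical law of $J^{\cO}$ at these times is within $n^{-1/8}$ of $\pi$ in total variation. If it fails, a fixed symbol replaces the open messages. With the prescribed inputs, the test passes with probability tending to one.

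\emph{5) Reliability:} BS$i$ decodes $(\bar Y_i,T_1,T_2)$ from $(M_i',M_1,M_2)$. Its side information is $\Sigma_1=(W_1,W_2^{\cH'})$ or $\Sigma_2=(W_2,\bar Y_2^{\cH})$. As in Lemma \ref{lem:dig}, given $W_i$, each of $\bar Y_i,S_j,T_j$ determines the other two up to entropy $O(1)$. Also $W_j^{[a_j-\beta_i]}\prec(W_i,T_i)$.

Thus $\kappa_0$ covers every Slepian--Wolf condition except those for the two subsets that contain both $\bar Y_i$ and $T_j$. For these it suffices that
\[
H(S_j|\Sigma_i)\lesssim e_i+f_j+f_i,\qquad H(S_j|\Sigma_i,T_i)\lesssim e_i+f_j.
\]
For BS1, $S_2$ has $c_2-h$ unknown digits. The variable $T_1$ reveals its top $\beta_1$ digits, and these lie outside $\cH'$ because $\cH'\subseteq\cB_1$. For BS2, $S_1$ has $c_1-g-q=\beta_1+u$ unknown digits. The variable $T_2$ reveals its top $\beta_2$ digits, which include the $f$ digits in $\cI'$. All four conditions follow.

\emph{6) Secrecy:} Inverting the channel matrix shows that $H(W_1,W_2|\bar Y_i,Y_j)=O(\Delta)$. This is the only place where $\Delta$ enters. Hence
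\[
H(\bar Y_i|Y_j,D)\ge(a_1-g)+(a_2-q)-I(W_1,W_2;Y_j|D)-O(\Delta).
\]
We have $I(W_1,W_2;Y_2|D)\lesssim a_2$. The top $t_1$ digits of $W_1$ have entropy $t_1-g$. Since $c_2\le a_1-t_1$, they determine $Y_1$ with mean square error $O(4^{a_1-t_1})$. So $I(W_1,W_2;Y_1|D)\lesssim a_1-g$. These digits can also be read from $Y_1$ up to entropy $O(1)$, so $\bar Y_2^{\cH}\prec(Y_1,D)$. Therefore
\[
H(\bar Y_1|Y_2,D)\ge a_1-t_1+u-O(\Delta),\qquad H(\bar Y_2|Y_1,D,\bar Y_2^{\cH})\ge a_2-q-O(\Delta).
\]
Let $K_i$ be a further random binning of $\bar Y_i$. Beyond the conditioning variables just displayed, the view $V_j$ is determined by the indices $M_i,M_i'$, the independent pads and test times, and $o(n)$ bits of test data. The indices have total rate $f_i+e_i+O(1)$. Privacy amplification thus gives the rates
\[
[L_1+u+f+h-O(\Delta)]^+\qquad\text{and}\qquad[U_2+g-O(\Delta)]^+.
\]
For large $n$ we fix binnings for which both keys are $\varepsilon$-good.

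\emph{7) Deviations of pair 2:} Apply Lemma \ref{lem:br} with $Q=X_2^{[a_2]}$. The first term vanishes. Since $S_1\prec(Y_2,X_2)$,
\[
I(X_2;Y_2|Q)=I(X_1,X_2;Y_2|Q)-I(X_1;Y_2|X_2)\lesssim a_2-(c_1-g).
\]
Also $H(F_1^\circ)\lesssim\beta_1$. So no deviation earns more than $U_2+g+O(1)$.

\emph{8) Deviations of pair 1:} Take $Q=X_1^{[a_1-t_1]}$. The same computation gives
\begin{equation}\label{eq:L}
I(X_1;Y_1|Q)\lesssim(a_1-t_1)-c_2=L_1.
\end{equation}
If $t_1=0$, the first term in Lemma \ref{lem:br} vanishes. Otherwise, for every input $X_1$, we have $Q\prec J^{[\beta_1]}$, $J^{[c_1]}\prec X_1^{[a_1]}$ and $J^{\cH}\prec(Y_2,D)$. In either case that term is at most $u+H(J^{\cO})+O(1)$.

Call one of the $m$ blocks \emph{compliant} if the empirical law of $J^{\cO}$ over the whole block is within $2n^{-1/8}$ of $\pi$. Let $\lambda$ be the probability of compliance, averaged over the blocks. There are at most $2^{n(H(\pi)+o(1))}$ compliant sequences, so $H(J^{\cO})\lesssim(1-\lambda)g$.

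The test times are independent of $J$, which is a function of $(X_1,N_2)$. By Chebyshev's inequality, a noncompliant block passes with probability $o(1)$ as $n\to\infty$, uniformly over all deviations and all $m$. Hence $H(F_2^\circ)\lesssim\lambda(f+h)$. The payoff of the deviation is therefore at most
\[
L_1+u+(1-\lambda)g+\lambda(f+h)+O(1)\le L_1+u+f+h+O(1),
\]
by \eqref{eq:par}. So the strategies form an $(\varepsilon,O(\Delta))$-equilibrium.

\emph{9) The point $(L_1,L_2)$:} Let $X_i$ be i.i.d.\ uniform on $\{0,\dots,2^{a_i}-1\}$. Put all of its digits in $\Omega_i$, except the $L_i$ digits at the heights $[c_j,a_i-c_i)$. User $i$ observes these digits up to entropy $O(1)$, and they reach User $j$ with amplitude $O(1)$. The backward scheme, with a sealed message, gives the rate $[L_i-O(1)]^+$.

For a deviation, take $Q=X_i^{[a_i-t_i]}$. The seed $\Omega_j$ determines $X_j\bmod2^{c_i}$, so $(Y_j,\Omega_j)$ determines $\lfloor\gamma_iX_i+N_j\rfloor\bmod2^{c_i}$. Hence $Q\prec(Y_j,\Omega_j,X_i^{[a_i]})$. The bound \eqref{eq:L} holds for both pairs and no message is open. By Lemma \ref{lem:br}, no deviation earns more than $L_i+O(1)$.

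\emph{10) Time sharing:} Each point of $\cP$ is a convex combination of at most three vertices. Run their schemes independently on sub-blocks of proportional lengths, and concatenate the keys. In Lemma \ref{lem:br}, choose $Q$ on each sub-block as above.

The two entropy terms are subadditive over sub-blocks. So is $I(X_i;Y_i|Q)$, because the interference and noise are independent across sub-blocks. The bounds on these three terms in Steps 7--9 do not use the deviator's power constraint, so moving power between sub-blocks does not help. The gain from any deviation is again $O(\Delta)$. This proves part (b).

\section*{Appendix IV: Proof of Theorem 2}
Use Steps 3--8 of Appendix III with $g=q=h=0$, $u=t_1$ and $f=\min\{t_1,c_2-\beta_1,\beta_2\}$. These values satisfy \eqref{eq:par}. Up to $O(\Delta)$, the sum rate is
\[
A_1+f+U_2=\min\{A_1+a_2,\ A_2+a_1,\ U_1+U_2\},
\]
which is at least $C_\Sigma-O(1)$ by \eqref{o2}.

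There is no test and $D$ is empty, so the seeds serve only to seal $M_1'$ and $M_2'$. Instead, let User $j$ draw the binning function $\Phi_j$ for $M_j'$ afresh in each block, and publish $(\Phi_j,M_j')$. Reliability and secrecy are unaffected. We show that this is worth only $O(1)$ to a deviating pair $i$.

From $\beta_j\ge c_1+c_2-a_j$ we get
\[
e_1\le c_2-\beta_1\le a_1-c_1,\qquad e_2=\max\{0,\ c_1-c_2,\ t_1-\beta_2\}\le a_2-c_2.
\]
Let $\Gamma=(X_i,\Omega_i,S_j,N_j)$. Given $\Gamma$, the sequence $\bar Y_j$ is a known shift of $W_j$ modulo $2^{a_j}$. In each block it is therefore uniform on $2^{n(a_j-c_j)}$ values, independently of the other blocks and of $\Phi_j$. The collision probability of its bin index, averaged over $\Phi_j$, is at most $2\cdot2^{-ne_j}$. Thus $H(M_j'|\Gamma,\Phi_j)\ge e_j-1/n$, and $I(M_j';\Gamma|\Phi_j)\lesssim0$. It follows that
\[
I(M_j';\Gamma,Y_i,M_j|\Phi_j)\lesssim I(W_j;Y_i|\Gamma)+H(T_j|\Gamma)\lesssim0.
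\]
Publishing $(\Phi_j,M_j')$ therefore adds only $O(1)$ to the last display in the proof of Lemma \ref{lem:br}. Steps 7 and 8 apply with $F_j^\circ=M_j$.

\section*{Appendix V: Proof of Theorem 3}
If BS0 is silent, cells 1 and 2 are isolated. Ordinary channel codes then give each of them a key of rate $\frac12\log(1+P)$.

Now consider an equilibrium. Put $a=\lfloor\log^+\!\sqrt P\rfloor$ and $z_k=H(X_k^{[0]}|\Omega_k)$ for $k=1,2$. The argument of \eqref{eq:fine} gives $K_l\prec(X_l^{[0]},F,\Omega)$ for $l=0,1,2$. As in \eqref{ka} and \eqref{kb},
\[
R_k\lesssim z_k-H(X_k^{[0]}|V_k),\qquad R_0\lesssim H(X_0^{[0]}|V_k)\approx H(X_k^{[0]}|V_k).
\]
Summing over $k$ gives
\begin{equation}\label{eq:3a}
2R_0+R_1+R_2\lesssim z_1+z_2.
\end{equation}

Let pair 0 deviate to i.i.d.\ inputs uniform on $\{0,\dots,2^a-1\}$. It applies the backward scheme to $\lfloor Y_0\rfloor\bmod2^a$, against an eavesdropper who holds $(Y_1,Y_2,\Omega_1,\Omega_2)$. This eavesdropper can generate the messages and keys of both other users. We have
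\[
I(X_0;Y_k|\Omega_k)=I(X_0,X_k;Y_k|\Omega_k)-I(X_k;Y_k|X_0,\Omega_k)\lesssim a-z_k.
\]
The pairs $(Y_1,\Omega_1)$ and $(Y_2,\Omega_2)$ are independent given $X_0$, so the total leakage is at most the sum of these two terms. The deviation earns at least $z_1+z_2-a-O(1)$, and hence $z_1+z_2\lesssim a+R_0+\eta$. Combining this with \eqref{eq:3a} gives $R_0+R_1+R_2\lesssim a+\eta$.

\end{document}
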